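\documentclass[reqno,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assA}{\textbf{A}\hspace{-3pt}}
\newtheorem{assG}{\textbf{G}\hspace{-3pt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pk}{\mathrm{P}}
\newcommand{\Kk}{\mathrm{K}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\diag}{\operatorname{diag}}

\title{On the Harris recurrence of Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durmus, Moulines and Saksman proved that Hamiltonian Monte Carlo (HMC) converges from almost
every starting point when the gradient of the potential $U$ is Lipschitz and $O(|q|^\beta)$
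with $0\le\beta<1$. We show that, for $T$ leapfrog steps, ``almost every'' can be replaced by
``every'' throughout this class if and only if $T\le2$ or $\beta=0$. For $T\le 2$, an
irreducible HMC kernel with a Lipschitz gradient is always Harris recurrent. For $T\ge3$, the
critical growth of a Lipschitz gradient is $\sqrt{\log|q|}$. Slower growth implies Harris
recurrence. At this growth, for each step size, there is a smooth non-convex potential for
which the chain is irreducible but escapes to infinity, from suitable points, with probability
arbitrarily close to one. For every $m<2$, escape also occurs for some $U\sim|q|^m$ with a
Lipschitz gradient, if the dimension is large enough. All results allow a random number of
steps with maximal value $T$.
\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo \cite{duane,neal} samples a probability density
$\pi\propto\rme^{-U}$ on $\R^d$, where $U$ is continuously differentiable, by discretizing the
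dynamics of $H(q,p)=U(q)+|p|^2/2$. A survey is given in \cite{bss}. The leapfrog map
$\Phi_h(q_0,p_0)=(q_1,p_1)$ with step size $h>0$ is defined by
\[
q_1=q_0+hp_0-(h^2/2)\nabla U(q_0),\qquad p_1=p_0-(h/2)\{\nabla U(q_0)+\nabla U(q_1)\}.
\]
From a position $q$, the algorithm draws a standard Gaussian momentum $p$ and computes
$(q_t,p_t)=\Phi_h^t(q,p)$. It moves to $q_t$ with probability
$1\wedge\exp\{H(q,p)-H(q_t,p_t)\}$, and otherwise stays at $q$. This defines a
$\pi$-reversible kernel $\Pk_{h,t}$. We study
\begin{equation}\label{eq:P}
\Pk=\sum_{t=1}^T\varpi_t\Pk_{h,t},\qquad \varpi_t\ge0,\quad\sum_{t=1}^T\varpi_t=1,\quad\varpi_T>0 .
\end{equation}
The usual algorithm with a fixed number of steps is the case $\varpi_T=1$.

The most basic guarantee one can ask for is
\begin{equation}\label{eq:conv}
\lim_{n\to\infty}\|\delta_q\Pk^n-\pi\|_{\mathrm{TV}}=0 .
\end{equation}
Irreducibility and aperiodicity give \eqref{eq:conv} for $\pi$-almost every $q$. To obtain it
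for every $q$, one needs Harris recurrence. Tierney \cite{tierney} showed that an irreducible
Metropolis--Hastings kernel whose proposal has a density is automatically Harris recurrent.
This covers $T=1$. For $T\ge2$, however, the map $p\mapsto q_T$ may be constant on an open set,
even for smooth $U$, and the proposal then has atoms.

Irreducibility of HMC was obtained in \cite{cls} for bounded potentials, and in \cite{lbbg}
when $\varpi_1>0$. Durmus, Moulines and Saksman \cite{dms} proved two theorems for Lipschitz
gradients. The first gives Harris recurrence when $U$ is $C^2$ and $hT$ is small, because
$p\mapsto q_T$ is then a diffeomorphism. The second allows all $h$ and $T$ if
$\nabla U(q)=O(|q|^\beta)$ with $\beta<1$, but gives \eqref{eq:conv} only almost everywhere.
The range of step sizes for which $p\mapsto q_T$ is invertible was later enlarged in
\cite[Section~6]{dgksv}. To our knowledge, the existing proofs of Harris recurrence for HMC use
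either an absolutely continuous proposal or a Foster--Lyapunov drift condition, and no
irreducible HMC kernel was known for which it fails.

We determine when the exceptional set in the second theorem of \cite{dms} can be removed. For
Lipschitz gradients, Tierney's theorem extends to two leapfrog steps, although the proposal may
be singular. It does not extend to three or more steps. There, Harris recurrence holds if
$\nabla U(q)=o(\sqrt{\log|q|})$, and can fail if $\nabla U(q)=O(\sqrt{\log|q|})$. The failure
persists when $\varpi_1>0$, as assumed in \cite{lbbg}.

The closest earlier counterexample is the Metropolis-within-Gibbs chain of Roberts and
Rosenthal \cite[Example~9]{rr}, from which we take the idea of escape along a null set. Their
chain is driven outwards by a target density which increases along that set. In our example the
density tends to zero along the null set, and the drift comes from the Jacobian of the map
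between initial and final momenta.

Section~\ref{sec:pos} states the sufficient conditions for Harris recurrence, and
Section~\ref{sec:neg} states the counterexample. Section~\ref{sec:refl} establishes a
recurrence theorem for random reflections, which underlies the case $T=2$. The remaining proofs
are in Section~\ref{sec:proofs}.

\subsection*{Notations}
The Euclidean norm is $|\cdot|$, and $\mathrm B(x,r)$ is the closed ball with centre $x$ and
radius $r$. We write $z=(z^1,z^\perp)\in\R\times\R^{d-1}$ and $e_1=(1,0)$. The matrix
$\diag(a,b)$ maps $z$ to $(az^1,bz^\perp)$. The chain with kernel $\Pk$ is $(Q_n)_{n\ge0}$, and
$\PP_q$ is its law when $Q_0=q$. Irreducible means $\phi$-irreducible, and small and petite sets
are as in \cite{mt}. The letter $C$ denotes finite constants whose value may change.

\section{Conditions for Harris recurrence}\label{sec:pos}

Throughout, $\rme^{-U}$ is integrable, $h>0$, and $\Pk$ is given by \eqref{eq:P}. Consider the
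following assumptions.

\begin{assA}\label{A1}
$\nabla U$ is Lipschitz, with constant $L$.
\end{assA}
\begin{assA}[$\beta$]\label{A2}
$\sup_{q}|\nabla U(q)|/(1+|q|)^\beta<\infty$.
\end{assA}

An irreducible kernel with invariant probability $\pi$ is \emph{Harris recurrent} if, from every
starting point, the chain almost surely hits every set of positive $\pi$-measure. We use two
known results.
\begin{enumerate}[(F1)]
\item Under \textbf{A}\ref{A1} and \textbf{A}\ref{A2}$(\beta)$ with $\beta\in[0,1)$, the kernel
$\Pk$ is irreducible with respect to Lebesgue measure and aperiodic, compact sets are small,
and \eqref{eq:conv} holds for $\pi$-almost every $q$ \cite[Theorem~2 and Corollary~3]{dms}.
\item An irreducible kernel with invariant probability $\pi$ is Harris recurrent if and only if
$\PP_q(Q_n\in\mathsf N\text{ for all }n)=0$ for all $q$ and all $\pi$-null sets $\mathsf N$. If
it is aperiodic, this is equivalent to \eqref{eq:conv} for all $q$ \cite[Theorem~6]{rr}.
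\end{enumerate}

Our first result needs no condition on the step size or on the tails of $\pi$.

\begin{theorem}\label{th:two}
Assume \textbf{A}\ref{A1} and $T\le2$.
\begin{enumerate}[(i)]
\item For every $q\in\R^d$, the chain visits every neighbourhood of $q$ infinitely often,
$\PP_q$-almost surely.
\item If $\Pk$ is irreducible, then it is Harris recurrent.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:ptwo}.
\end{proof}

For an arbitrary number of steps we restrict the growth of the gradient.

\begin{theorem}\label{th:log}
Assume \textbf{A}\ref{A1} and
\begin{equation}\label{eq:log}
hT\,\limsup_{|q|\to\infty}\frac{|\nabla U(q)|}{\sqrt{\log|q|}}<2\sqrt2 .
\end{equation}
Then $\Pk$ is Harris recurrent and \eqref{eq:conv} holds for every $q\in\R^d$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:plog}.
\end{proof}

\section{Failure of Harris recurrence}\label{sec:neg}

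Set
\[
m_d=2-\frac{2}{\lfloor d/2\rfloor+2},
\]
so that $m_1=1$, $m_2=m_3=4/3$, and $m_d\to2$ as $d\to\infty$. For $m>0$, put $\mu=\max(m,1)$
and
\[
\varrho_m(q)=(1+|q|)^{\mu-1}\sqrt{\log(2+|q|)} .
\]

\begin{theorem}\label{th:neg}
Let $d\ge1$, $h>0$, $T\ge3$ and $m\in(0,m_d)$. There is $U\in C^\infty(\R^d)$, with bounded
derivatives of every order at least two, such that
\begin{equation}\label{eq:size}
|U(q)-(1+|q|^2)^{m/2}|\le C\varrho_m(q)^2,\qquad|\nabla U(q)|\le C\varrho_m(q),
\end{equation}
and such that the following holds for every choice of the weights in \eqref{eq:P}.
\begin{enumerate}[(i)]
\item $\Pk$ is irreducible and aperiodic, and compact sets are small.
\item There is a countable set $\mathsf S\subset\R^d$ with
\[
\sup_{q\in\mathsf S}\ \PP_q\big(Q_n\in\mathsf S\text{ for all }n,\ \text{and }|Q_n|\to\infty\big)=1 .
\]
\end{enumerate}
In particular, $\Pk$ is not Harris recurrent.
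\end{theorem}
\begin{proof}
See Section~\ref{sec:pneg}.
\end{proof}

Since $2\mu-2<m$, the potential satisfies $U(q)\sim|q|^m$. So the tails can be lighter than
exponential as soon as $d\ge2$. On the event in (ii), the ergodic averages of every bounded
function with compact support tend to zero.

For $m<1$, the gradient in \eqref{eq:size} is $O(\sqrt{\log|q|})$. Hence, for $T\ge3$,
condition \eqref{eq:log} is optimal in every dimension up to the value of the constant. We also
obtain the classification announced above.

\begin{corollary}
Fix $d\ge1$, $h>0$, $\beta\in[0,1)$ and the weights in \eqref{eq:P}. The following are
equivalent.
\begin{enumerate}[(a)]
\item For every $U$ satisfying \textbf{A}\ref{A1} and \textbf{A}\ref{A2}$(\beta)$,
\eqref{eq:conv} holds for every $q\in\R^d$.
\item $T\le2$ or $\beta=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine (F1) and (F2) with Theorems~\ref{th:two} and~\ref{th:log}, and with
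Theorem~\ref{th:neg} for $m=1/2$.
\end{proof}

The potential of Theorem~\ref{th:neg} has a sequence of deep wells, each containing one point of
$\mathsf S$. Nearly all accepted proposals from such a point land \emph{exactly} on the next or
the previous point of $\mathsf S$. Each forward trajectory can be reversed, but the reversing
momenta fill only about half the volume of the original ones. The chain therefore follows a
biased random walk on $\mathsf S$. This cannot happen for $T=2$, since
$q_2=2q_1-h^2\nabla U(q_1)-q_0$ is an isometric function of $q_0$ when $q_1$ is fixed.

Our potential depends on $h$ and $T$. It is not convex, and $h^2L$ is large. Some lower bound on
$h^2L$ in terms of $T$ is necessary by \cite[Theorem~1]{dms}. We do not determine the best such
bound, the best constant in \eqref{eq:log}, or whether $m_d$ is optimal.

\section{Recurrence for a class of random reflections}\label{sec:refl}

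Let $\pi$ be a positive $C^1$ probability density on $\R^d$, let $(\Xi,\rmd\xi)$ be a
$\sigma$-finite measure space, and let $F:\Xi\to\R^d$ and $c:\R^d\times\Xi\to(0,\infty)$ be
measurable. Suppose that
\[
c(x,\xi)=c(F(\xi)-x,\xi),\qquad\int c(x,\xi)\,\rmd\xi\le\pi(x).
\]
Then
\begin{equation}\label{eq:K}
\Kk\varphi(x)=\varphi(x)+\frac1{\pi(x)}\int\{\varphi(F(\xi)-x)-\varphi(x)\}\,c(x,\xi)\,\rmd\xi
\end{equation}
defines a $\pi$-reversible Markov kernel. Consider the following assumptions.

\begin{assG}\label{G1}
$\Kk$ maps bounded continuous functions to continuous functions.
\end{assG}
\begin{assG}\label{G2}
There are an even integer $r>\max(d,2)$ and $C<\infty$ such that, for $|\delta|\le1$,
\[
\iint\Big|\frac{c(x+\delta,\xi)}{c(x,\xi)}-1\Big|^rc(x,\xi)\,\rmd x\,\rmd\xi
+\int\Big|\frac{\pi(x+\delta)}{\pi(x)}-1\Big|^r\pi(x)\,\rmd x\le C|\delta|^r .
\]
\end{assG}

\begin{theorem}\label{th:refl}
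Assume \textbf{G}\ref{G1} and \textbf{G}\ref{G2}. For every $x_0\in\R^d$, the chain $(X_n)$ with
kernel $\Kk$ started at $x_0$ almost surely visits every neighbourhood of $x_0$ infinitely often.
\end{theorem}

For almost every $x_0$ this is Poincar\'e's recurrence theorem. To reach every $x_0$, we show
that a family of resolvents is equicontinuous. The tools come from elliptic regularity:
difference quotients, a Caccioppoli inequality, and powers as test functions as in \cite{moser}.

\begin{proof}
Fix $a>0$. Let $k(x)=(1-|x-x_0|/a)_+$ and $\kappa=k^r$. For $\varepsilon\in(0,1]$, the map
$\varphi\mapsto(\varepsilon+\Kk\varphi)/(1+\kappa+\varepsilon)$ is a monotone contraction for
the supremum norm. Its fixed point $u=u_\varepsilon$ takes values in $[0,1]$, is continuous by
\textbf{G}\ref{G1}, and solves
\begin{equation}\label{eq:res}
(\kappa+\varepsilon)u-\varepsilon+u-\Kk u=0 .
\end{equation}
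Integration against $\pi$ gives $\pi(\kappa u_\varepsilon)\le\varepsilon$. The function
$f(x)=\mathbb E_x\prod_{n\ge0}(1+\kappa(X_n))^{-1}$ satisfies $(1+\kappa)f=\Kk f$ and $f\le1$,
so $f\le u_\varepsilon$ by monotonicity. We claim that
\begin{equation}\label{eq:sob}
\int\kappa(x)\,|u_\varepsilon(x+\delta)-u_\varepsilon(x)|^r\,\pi(x)\,\rmd x\le C|\delta|^r,
\qquad 0<|\delta|\le1 .
\end{equation}
Here and below, $C$ does not depend on $\varepsilon$ or $\delta$. Given \eqref{eq:sob}, the
family $(u_\varepsilon)$ is bounded in $W^{1,r}$ near $x_0$, and hence equicontinuous there by
Morrey's inequality \cite[Sections~5.6.2 and~5.8.2]{evans}. Since
$\pi(\kappa u_\varepsilon)\to0$, we get $u_\varepsilon(x_0)\to0$ as $\varepsilon\to 0$. Thus
$f(x_0)=0$, that is, $\sum_n\kappa(X_n)=\infty$ almost surely. As $a$ is arbitrary, the theorem
follows.

We prove \eqref{eq:sob} on a double cover, where translations commute with the reflections. Let
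$\Pi$ be the product of $\pi$ and counting measure on $\R^d\times\{\pm1\}$. An edge
$e=(x,\sigma,\xi)$ goes from $e^-=(x,\sigma)$ to $e^+=(F(\xi)-x,-\sigma)$. Write
$\partial\varphi(e)=\varphi(e^+)-\varphi(e^-)$. Let $\cC$ be the measure on edges equal to
$\frac12c(x,\xi)\,\rmd x\,\rmd\xi$ for each $\sigma$. It is finite and invariant under reversal
of edges. Define
\[
v(x,\sigma)=u(x+\sigma\delta),\qquad\kappa_\delta(x,\sigma)=\kappa(x+\sigma\delta),
\qquad w=(v-u)/|\delta|,
\]
\[
1+|\delta|\ell(e)=\frac{c(x+\sigma\delta,\xi)}{c(x,\xi)},\qquad
1+|\delta|\ell_0(x,\sigma)=\frac{\pi(x+\sigma\delta)}{\pi(x)} .
\]
Then $|\delta||w|\le1$, and $\ell$ is invariant under reversal. By \textbf{G}\ref{G2}, $\ell$
and $\ell_0$ are bounded in $L^r(\cC)$ and $L^r(\Pi)$. For bounded $\psi$, equation
\eqref{eq:res} at $x$ and at $x+\sigma\delta$ gives
\begin{align}
\int\{(\kappa+\varepsilon)u-\varepsilon\}\psi\,\rmd\Pi+\int\partial u\,\partial\psi\,\rmd\cC&=0,
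\label{eq:w1}\\
\int(1+|\delta|\ell_0)\{(\kappa_\delta+\varepsilon)v-\varepsilon\}\psi\,\rmd\Pi
+\int(1+|\delta|\ell)\,\partial v\,\partial\psi\,\rmd\cC&=0 .\label{eq:w2}
\end{align}
With $w_*(e)=\max(|w(e^-)|,|w(e^+)|)$, introduce the finite quantities
\[
N=\int(\kappa+\varepsilon)w^r\rmd\Pi,\qquad A=\int w_*^{r-2}(\partial w)^2\rmd\cC,
\qquad B=\int w_*^r(\partial u)^2\rmd\cC .
\]

First take $\psi=uw^r$ in \eqref{eq:w1}. We have
$\partial(uw^r)=\overline{w^r}\,\partial u+\bar u\,\partial(w^r)$, where a bar denotes the mean
over the two ends of the edge. Since $\overline{w^r}\ge w_*^r/2$ and
$|\partial(w^r)|\le rw_*^{r-1}|\partial w|$, we obtain $B/2\le N+r\sqrt{AB}$. So
$B\le C(A+N)$. As $\partial v=\partial u+|\delta|\partial w$ and $|\delta|w_*\le1$,
\begin{equation}\label{eq:cacc}
\int w_*^r(\partial v)^2\rmd\cC\le2B+2A\le C(A+N).
\end{equation}

Next subtract \eqref{eq:w1} from \eqref{eq:w2}, divide by $|\delta|$, and take $\psi=w^{r-1}$.
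Since $r-1$ is odd, $\partial w\,\partial(w^{r-1})\ge w_*^{r-2}(\partial w)^2/2$. Therefore
\begin{equation}\label{eq:three}
N+\frac A2\le r\int|\ell\,\partial v\,\partial w|\,w_*^{r-2}\rmd\cC+\int|b||w|^{r-1}\rmd\Pi
+\varepsilon\int|\ell_0||w|^{r-1}\rmd\Pi,
\end{equation}
where $b=(\kappa_\delta-\kappa)/|\delta|+\ell_0\kappa_\delta$. By the Cauchy--Schwarz and
H\"older inequalities, $|\partial v|\le1$ and \eqref{eq:cacc}, the first integral is at most
\[
A^{1/2}\Big(\int|\ell|^r\rmd\cC\Big)^{1/r}\Big(\int w_*^r(\partial v)^2\rmd\cC\Big)^{1/2-1/r}
\le C(A+N)^{1-1/r}.
\]
Since $k$ is Lipschitz and $\ell_0$ is locally bounded uniformly in $\delta$, we have
$|b|\le C(k+|\delta|)^{r-1}$. So the second term is at most
$C\int(k|w|+1)^{r-1}\rmd\Pi\le C(1+N^{1-1/r})$. By H\"older's inequality, the third term is at
most $C\varepsilon^{1/r}N^{1-1/r}$. Hence $A+N\le C+C(A+N)^{1-1/r}$. This gives $N\le C$, which
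implies \eqref{eq:sob}.
\end{proof}

\section{Proofs}\label{sec:proofs}

The chain $(Q_n/h)$ is the HMC chain with step size one for the potential $U(h\,\cdot)$. We
therefore take $h=1$. The leapfrog iterates then satisfy
\begin{equation}\label{eq:rec}
q_{i+1}=2q_i-q_{i-1}-\nabla U(q_i),\quad p_0=q_1-q_0+\tfrac12\nabla U(q_0),\quad
-p_t=q_{t-1}-q_t+\tfrac12\nabla U(q_t).
\end{equation}
In particular, the trajectory started at $(q_t,-p_t)$ visits the same positions in reverse
order. Summation gives
\begin{equation}\label{eq:sum}
q_t=q_0+tp_0-\frac t2\nabla U(q_0)-\sum_{i=1}^{t-1}(t-i)\nabla U(q_i).
\end{equation}

\subsection{Proof of Theorem~\ref{th:two}}\label{sec:ptwo}

(i) Let $\Xi=\{t:\varpi_t>0\}\times\R^d$, with the product of counting and Lebesgue measures.
We parametrize a trajectory by $z=q_0+q_1$ if $t=1$, and by $z=q_1$ if $t=2$. For $\xi=(t,z)$
put
\[
F(1,z)=z,\qquad F(2,z)=2z-\nabla U(z),\qquad p(x,\xi)=z-(3-t)x+\tfrac12\nabla U(x).
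\]
By \eqref{eq:rec}, $t$ steps send $(x,p(x,\xi))$ to $(x',-p(x',\xi))$, where $x'=F(\xi)-x$. The
map $z\mapsto p(x,\xi)$ is a translation. So $\Pk$ has the form \eqref{eq:K}, with
\[
c(x,\xi)=\varpi_t\min\{\tilde\pi(x,p(x,\xi)),\tilde\pi(x',p(x',\xi))\},
\]
where $\tilde\pi$ is the probability density proportional to $\rme^{-H}$. Assumption
\textbf{G}\ref{G1} follows from the definition of $\Pk$ by dominated convergence.

Let $J(x,\xi)=1+|\nabla U(x)|+|p(x,\xi)|$. By \textbf{A}\ref{A1}, for $|\delta|\le1$,
\[
\Big|\log\frac{c(x+\delta,\xi)}{c(x,\xi)}\Big|\le C|\delta|\{J(x,\xi)+J(x',\xi)\},\qquad
\Big|\log\frac{\pi(x+\delta)}{\pi(x)}\Big|\le|\delta|\{L+|\nabla U(x)|\}.
\]
By the symmetry of $c$ and the Cauchy--Schwarz inequality, \textbf{G}\ref{G2} holds for every
$r$ if $|p|$ and $|\nabla U|$ have all exponential moments under $\tilde\pi$. This is clear for
$|p|$. For the gradient, the inequality $U(x+y)\le U(x)+\langle\nabla U(x),y\rangle+L|y|^2/2$
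gives
\[
\int\rme^{-\langle\nabla U(x),y\rangle}\pi(x)\,\rmd x\le\rme^{L|y|^2/2}
\qquad\text{for all }y\in\R^d .
\]
So Theorem~\ref{th:refl} applies.

(ii) If $\Pk$ is irreducible, its invariant probability $\pi$ is a maximal irreducibility
measure. For an irreducible Feller kernel whose maximal irreducibility measure has a support
with non-empty interior, compact sets are petite \cite[Proposition~6.2.8]{mt}. Hence, if
$\pi(\mathsf A)>0$, the probability of hitting $\mathsf A$ is bounded away from zero on
$\mathrm B(q,1)$. By (i), this ball is visited infinitely often $\PP_q$-almost surely. L\'evy's
zero--one law shows that $\mathsf A$ is hit $\PP_q$-almost surely. \qed

\subsection{Proof of Theorem~\ref{th:log}}\label{sec:plog}

We use a quantitative form of the covering argument of \cite[Section~4]{dms}. Condition
\eqref{eq:log} implies \textbf{A}\ref{A2}$(\beta)$ for all $\beta>0$, so (F1) applies. Choose
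$a$ larger than the upper limit in \eqref{eq:log} and $\alpha$ with $T^2a^2/8<\alpha<1$. Let
$\mathsf N$ be a null set. We first show that, for all large $r$,
\begin{equation}\label{eq:leave}
\Pk(q,\R^d\setminus\mathsf N)\ge r^{-\alpha}\qquad\text{whenever }|q|\le r .
\end{equation}

For large $r$, we have $|\nabla U|\le G:=a\sqrt{\log r}$ on $\mathrm B(0,2r)$. Let
$\rho=TG/2+1$ and $|p|\le\rho$. By \eqref{eq:sum} and induction, the trajectory from $(q,p)$
stays in $\mathrm B(0,2r)$ up to time $T$. Applying \eqref{eq:sum} to it and to its reversal
gives
\[
|q_T-q-Tp|\le T^2G/2,\qquad|q_T-q-Tp_T|\le T^2G/2 .
\]
For $y\in\mathrm B(q,T)$, the continuous map $p\mapsto p-(q_T-y)/T$ thus sends
$\mathrm B(0,\rho)$ into itself. By Brouwer's theorem, $q_T=y$ for some $p\in\mathrm B(0,\rho)$.
So $p\mapsto q_T$ maps
\[
\mathsf E=\{p\in\mathrm B(0,\rho):q_T\in\mathrm B(q,T)\setminus\mathsf N\}
\]
onto $\mathrm B(q,T)\setminus\mathsf N$. This map has a Lipschitz constant depending only on $L$
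and $T$. Hence the volume of $\mathsf E$ is bounded away from zero, uniformly in $q$ and $r$.
For $p\in\mathsf E$ we have $|p_T|\le\rho$ and $U(q_T)-U(q)\le TG$. The Gaussian density times
the acceptance probability is then at least
\[
(2\pi)^{-d/2}\exp(-\rho^2/2-TG)=r^{-T^2a^2/8+o(1)} .
\]
This proves \eqref{eq:leave}.

Let $Z_{n+1}$ be the momentum drawn at time $n$. By \eqref{eq:sum},
\textbf{A}\ref{A2}$(1-\alpha)$ and induction on the leapfrog steps,
\[
|Q_{n+1}|\le|Q_n|+C(1+|Z_{n+1}|+|Q_n|^{1-\alpha}).
\]
Almost surely $|Z_{n+1}|=O(n^{1/\alpha-1})$. Since
$(n+1)^{1/\alpha}-n^{1/\alpha}\ge n^{1/\alpha-1}$, induction gives $|Q_n|\le Bn^{1/\alpha}$ for
all $n\ge1$, with a finite random constant $B$. By \eqref{eq:leave},
$\sum_n\Pk(Q_n,\R^d\setminus\mathsf N)=\infty$ almost surely. By the conditional
Borel--Cantelli lemma, the chain leaves $\mathsf N$ almost surely. We conclude by (F2). \qed

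\subsection{Proof of Theorem~\ref{th:neg}}\label{sec:pneg}

We first build a periodic potential on the line, in which only two trajectories from each site
have low energy at both ends. We then place enlarged copies of its cells along a curve, and
study the resulting chain.

\subsubsection{A periodic model}

For $k\in\mathbb Z$ let $\sigma_k=(-1)^k$. Let $\tau_k=\lfloor(T-1)/2\rfloor$ for even $k$ and
$\tau_k=\lceil(T-1)/2\rceil$ for odd $k$. Since $T\ge3$, we have $\tau_k\ge1$. Put
\[
K=10^4T^3,\qquad M=\Lambda/(100T^2),\qquad D_-=\Lambda,\qquad D_+=3\Lambda,
\]
where $\Lambda$ is a constant which is large enough in terms of $T$. The objects below depend
only on the parity of $k$. We omit this index, and a tilde refers to the other parity. Thus
$\tau+\tilde\tau=T-1$. Define
\[
Y=\tau^2K/2,\qquad\nu(u)=u/\tau+(\tau-\tfrac12)K,\qquad
\psi_\pm(u)=D_\pm\mp\tilde\tau+2^{\mp\sigma}(\tilde\tau/\tau)(u\mp\tau).
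\]
The slopes of $\psi_\pm$ lie in $[1/4,4]$, and direct substitution gives
\begin{equation}\label{eq:recip}
\tilde\psi_\pm(D_\pm-\psi_\pm(u))=D_\pm-u .
\end{equation}
We call the point $-Y$ the \emph{site}, and the interval $[-\tau-1,\tau+1]$ the \emph{gate}.

\begin{lemma}\label{le:W}
For each parity there is $W\in C^\infty(\R)$ with the following properties.
\begin{enumerate}[(i)]
\item $W\ge-1$ everywhere, $W\ge1$ outside $(-Y-1,-Y+1)$, and $W=1$ outside $[-Y-1,\tau+1]$.
Moreover $W$ is non-increasing on $(-\infty,-Y]$, and $W(-Y+s)=-Ks$ for $|s|\le3/(4K)$.
\item $W'=-K$ on $[-Y+K/4,-\tau-1]$, $W'\ge-K$ outside the gate, and $W'\le M$ everywhere.
\item The function $g(u)=u+\nu(u)-W'(u)$ equals $\psi_-$ on $[-\tau-\frac1{16},-\tau+\frac12]$
and $\psi_+$ on $[\tau-\frac12,\tau+\frac1{16}]$. On $[-\tau,\tau]$ it is strictly increasing
and $g\ge\psi_-$. Finally, $g\le\psi_-$ on $[-\tau-1,-\tau]$, and
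$g\le\min\{\psi_+,\psi_+(\tau)+\frac12\}$ on $[\tau,\tau+1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define $g$ on $[-Y+K/4,\infty)$ by convex combinations with smooth monotone weights. It
passes from $u+\nu(u)+K$ to $\psi_-$ on $[-\tau-\frac18,-\tau-\frac1{16}]$, from $\psi_-$ to
$\psi_+$ on $[-\frac12,\frac12]$, and from $\psi_+$ to $u+\nu(u)$ on
$[\tau+\frac1{16},\tau+\frac18]$. For large $\Lambda$, we have $u+\nu(u)+K<\psi_-<\psi_+$ on the
gate. Together with the bound on the slopes, this gives (iii).

The condition $W(\tau+1)=1$ now determines $W$ on $[-Y+K/4,\infty)$, where it is
non-increasing. On the gate $W'\ge-4\Lambda$, so $1\le W(-Y+K/4)\le9T\Lambda$. On
$[-Y+1,-Y+K/4]$ this height can be reached with an average slope at most
$45T\Lambda/K<M/2$. We can therefore join this part smoothly to the prescribed linear piece at
the site, keeping $-K\le W'\le M$ and the lower bounds in (i). To the left of the linear piece,
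we join $W$ monotonically to the constant $1$, with $W'\ge-K$.
\end{proof}

Define a smooth $2\Lambda$-periodic function by
\[
V(k\Lambda+\sigma_ku)=W_k(u),\qquad|u|\le\Lambda/2 .
\]
We call $u$ the coordinate of cell $k$. The \emph{partner of sign $\pm$} of cell $k$ is the cell
$k+(2\pm1)\sigma_k$. It is centred at $u=D_\pm$, and its own partner of sign $\pm$ is cell $k$.

\begin{lemma}\label{le:barrier}
Consider the leapfrog trajectory for $V$ started at the site of cell $k$ with momentum
$\sigma_kr$, where $|r|\le1$. For $1\le t\le T$ we have $V(q_t)+p_t^2/2>1/2$, unless $t=T$ and
$r=\pm1$. In that case $q_T$ is the site of the partner of sign $\pm$, and $|p_T|=1$.
\end{lemma}

\begin{proof}
We work in the coordinate of cell $k$, and call the cell centred at $j\Lambda$ even or odd
according to $j$. The potential, still denoted by $V$, is $W(u-j\Lambda)$ on even cells and
$\tilde W(j\Lambda-u)$ on odd cells.

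\emph{Step 1: the forward trajectory.} If $|s|\le3/(4K)$ and $|\rho|\le2$, then by
Lemma~\ref{le:W}(i)--(ii) the trajectory from $(-Y+s,\rho)$ has positions
\begin{equation}\label{eq:ramp}
-Y+s+i\rho+i^2K/2,\qquad0\le i\le\tau .
\end{equation}
So $V(q_t)\ge1$ for $1\le t\le\tau$. With $u=\tau r$, we get
\begin{equation}\label{eq:throw}
q_\tau=u,\qquad q_{\tau+1}=g(u)\in[\Lambda+\tilde\tau,3\Lambda-\tilde\tau],\qquad
q_{\tau+1}-q_\tau\ge\Lambda-1 .
\end{equation}
For $r=\pm1$, the trajectory which starts in the same way from the partner's site is at
$q_{\tau+1}$ at time $\tilde\tau$ and at $q_\tau$ at time $\tilde\tau+1$. By \eqref{eq:rec}, the
two trajectories are reversals of each other. This proves the last assertion.

Suppose that $q_{\tau+1}$ lies in the gate of an odd cell. By \eqref{eq:throw}, this cell is a
partner. Let $\tilde u=D_\pm-g(u)$. We claim that
\begin{equation}\label{eq:speed}
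q_{\tau+2}-q_{\tau+1}\ge\tilde\nu(\tilde u)>0 .
\end{equation}
By \eqref{eq:rec}, the left side equals $\tilde\nu(\tilde u)+D_\pm-u-\tilde g(\tilde u)$. So we
must show that $\tilde g(\tilde u)\le D_\pm-u$. We use Lemma~\ref{le:W}(iii) and
\eqref{eq:recip}. For the sign $-$, we have $\tilde u\le-\tilde\tau$ and
\[
\tilde g(\tilde u)\le\tilde\psi_-(D_--g(u))\le\tilde\psi_-(D_--\psi_-(u))=D_--u .
\]
For the sign $+$, we have $\tilde u\ge\tilde\tau$. If $u\ge\tau-\frac12$, then
$\tilde g(\tilde u)\le\tilde\psi_+(\tilde u)=D_+-u$. Otherwise
$\tilde g(\tilde u)\le D_+-\tau+\frac12\le D_+-u$. This proves \eqref{eq:speed}.

\emph{Step 2: the reversed trajectory.} Assume now that $V(q_t)+p_t^2/2\le1/2$. Then $t>\tau$.
Let $\tau'$ and $Y'$ be the parameters of the cell containing $q_t$. Let $(z_i)$ be the
trajectory from $(q_t,-p_t)$, written in the coordinate of that cell, and let $\rho$ be its
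initial momentum. By Lemma~\ref{le:W}(i), $z_0=-Y'+s$ with $|s|<1$, and $|\rho|\le2$. Put
$\Theta=2+TM\le\Lambda/(50T)$. Induction with Lemma~\ref{le:W}(ii) gives, for $1\le i\le\tau'$,
\begin{equation}\label{eq:slow}
|z_i-z_{i-1}|\le\Theta,\qquad|z_i|\le\Lambda/40,\qquad z_i\le-Y'+1+2i+i^2K/2 .
\end{equation}
Indeed, for $i<\tau'$ the last bound is at most $1+2T-K/2$. So $z_i$ lies in the cell and to the
left of its gate, and the induction continues.

Let $n=t-\tau-1\le\tilde\tau$. The points $z_n,z_{n+1}$ correspond to $q_{\tau+1},q_\tau$.
Comparing \eqref{eq:throw} with \eqref{eq:slow} gives $n\ge\tau'$.

\emph{Step 3: the final cell is odd.} Suppose that it is even. Then $\tau'=\tau$,
$n\in\{\tau,\tau+1\}$, and $z_{n+1}-z_n\le1-\Lambda$. Since $W'\le M$ also on the gate, we have
$z_{\tau+1}-z_\tau\ge-\Theta$. Hence $n=\tau+1$ and $q_{\tau+2}-q_{\tau+1}\le\Theta$. By
\eqref{eq:rec}, $V'(q_{\tau+1})\ge\Lambda-1-\Theta>M$. This is possible only in the gate of an
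odd cell. By \eqref{eq:speed}, $q_{\tau+2}$ is then within $T+\Theta$ of an odd multiple of
$\Lambda$. But it corresponds to $z_\tau$, so it is within $\Lambda/40$ of an even multiple.
This is a contradiction.

\emph{Step 4: $t=T$ and $|r|=1$.} We now have $\tau'=\tilde\tau=n$, so $t=T$. Since
$|z_{n+1}-z_n|>\Theta$, the point $z_n$ lies in the gate. Thus $z_n=\tilde u$, and
\eqref{eq:speed} reads $z_n-z_{n-1}\ge\tilde\nu(\tilde u)$. The second differences of
$z_0,\dots,z_n$ are at most $K$. Therefore
\[
\tilde u-z_0\ge n\tilde\nu(\tilde u)-Kn(n-1)/2=\tilde u+\tilde Y,
\]
which means that $s\le0$. By Lemma~\ref{le:W}(i) and the energy bound,
$K|s|+\rho^2/2\le1/2$, and so $|\rho|\le1-K|s|$. Now \eqref{eq:ramp} gives
\[
|\tilde u|=|s+\tilde\tau\rho|\le|s|+\tilde\tau(1-K|s|)\le\tilde\tau .
\]
If $|r|<1$, strict monotonicity of $g$ would give $|\tilde u|>\tilde\tau$. Hence $|r|=1$.
\end{proof}

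In dimension $d$, we add a resonant harmonic potential in the other directions:
\[
\cV_k(z)=V(k\Lambda+z^1)+\{1-\cos(\pi/T)\}|z^\perp|^2 .
\]
Start at the site $-\sigma_kY_ke_1$ with momentum $\rho\in\R^d$. Then $z_i^\perp=s_i\rho^\perp$,
where $s_i=\sin(i\pi/T)/\sin(\pi/T)$. Note that $0<s_i\le T$ for $0<i<T$, that $s_T=0$, and that
$s_{\tau+1}=s_{\tilde\tau}$. Let $E_t(\rho)$ be the larger of the energies at times $0$ and $t$.
It is continuous and at least $|\rho|^2/2$. Lemma~\ref{le:barrier} shows that, for both
parities and $1\le t\le T$,
\begin{equation}\label{eq:E}
E_T(\pm e_1)=1/2,\qquad E_t(\rho)>1/2\quad\text{for all other }(t,\rho).
\end{equation}
Put $\delta=1/(4K)$ and $\eta=\delta/(4T)$. By compactness, there is $\gamma\in(0,1/4)$ such
that
\begin{equation}\label{eq:gap}
E_t(\rho)\ge1/2+4\gamma\quad\text{unless }t=T\text{ and }\min_\pm|\rho\mp e_1|<\eta/3 .
\end{equation}

\subsubsection{Construction of the potential}

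Because of the reduction to step size one, the reference potential is
$U_0(q)=(1+h^2|q|^2)^{m/2}$, where $h$ is the original step size.

\begin{lemma}\label{le:track}
There are points $y_k\in\R^d$, numbers $R_k>0$ and orthogonal matrices $O_k$, $k\ge2$, such that,
as $k\to\infty$:
\begin{enumerate}[(a)]
\item $|y_k|\to\infty$, $R_k\asymp\varrho_m(y_k)$, and $R_k^2\ge(2/\gamma)\log k$;
\item $R_{k+1}^2-R_k^2\to0$ and $U_0(y_{k+1})-U_0(y_k)\to0$;
\item $O_k^{-1}O_{k+1}\to\mathrm I$ and $O_k^{-1}(y_{k+1}-y_k)/R_k\to\Lambda e_1$;
\item for each $C$, the difference $|k-l|$ is bounded over the pairs with
$|y_k-y_l|\le C(R_k+R_l)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $d=1$, then $m<1$. Take $R_k^2=(2/\gamma)\log k$, $y_2=0$, $y_{k+1}=y_k+\Lambda R_k$ and
$O_k=1$. Then $y_k\asymp k\sqrt{\log k}$ and $y_l-y_k\asymp(l-k)R_l$ for $l>k$. All four
properties follow.

Let $d\ge2$, $j=\lfloor d/2\rfloor$ and $c=1/(j+1)$. Since $\mu<m_d$, we can choose $a>0$ with
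$a\mu<1$ and $c<a(2-\mu)<2c$. Put
\[
R_k=k^{a(\mu-1)}\sqrt{(2/\gamma)\log k},\qquad\epsilon_k=R_k/k^a .
\]
Then $k^c\epsilon_k\to0$ and $k^{2c}\epsilon_k\to\infty$. In $\mathbb C^j\subset\R^d$, define
\[
y_k=k^a(\rme^{\mathrm i\theta_{1,k}},\dots,\rme^{\mathrm i\theta_{j,k}}),\qquad
\theta_{n,k}=k^{nc}\ \ (n<j),\qquad\theta_{j,k}=\Lambda\sum_{2\le i<k}\epsilon_i .
\]
Property (a) is clear, and (b) holds because $2a(\mu-1)<1$ and $am<1$. The increments of
$\log k^a$ and of $\theta_{n,k}$ for $n<j$ are $O(k^{-2c})=o(\epsilon_k)$. Hence
\[
(y_{k+1}-y_k)/R_k=\Lambda(0,\dots,0,\mathrm i\rme^{\mathrm i\theta_{j,k}})+o(1).
\]
Let $O_k$ be a fixed orthogonal map sending $e_1$ to $(0,\dots,0,\mathrm i)$, followed by the
rotation of angle $\theta_{j,k}$ in the last complex coordinate. This gives (c).

For (d), let $k\le l$ with $|y_k-y_l|\le2CR_l$, and let $l\to\infty$. Comparing moduli gives
$l-k=O(l\epsilon_l)$, so $k/l\to1$. Comparing arguments shows that each
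$\theta_{n,l}-\theta_{n,k}$ is $O(\epsilon_l)$ modulo $2\pi$. Suppose that $n<j$ and
$l-k=O(l^{1-(n-1)c}\epsilon_l)$. Then
\[
\theta_{n,l}-\theta_{n,k}\asymp l^{nc-1}(l-k)=O(l^c\epsilon_l)=o(1).
\]
This difference is therefore $O(\epsilon_l)$, and $l-k=O(l^{1-nc}\epsilon_l)$. By induction,
$l-k=O(l^{2c}\epsilon_l)$. Finally $\theta_{j,l}-\theta_{j,k}\asymp(l-k)\epsilon_l=o(1)$. So this
difference is also $O(\epsilon_l)$, and $l-k=O(1)$.
\end{proof}

Let $\sL_kz=y_k+R_kO_kz$. For a function $f$ on $\R^d$, put
\[
f^{[k]}(z)=\{f(\sL_kz)-U_0(y_k)\}/R_k^2 .
\]
The substitution $(q,p)=(\sL_kz,R_kO_k\rho)$ turns leapfrog trajectories for $f$ into leapfrog
trajectories for $f^{[k]}$.

Choose $\phi\in C_c^\infty(\R)$ with $\sum_{i\in\mathbb Z}\phi(u-i\Lambda)=1$. Choose
$\chi\in C_c^\infty(\R^{d-1})$ equal to $1$ on $\mathrm B(0,3T)$, with $\chi=1$ if $d=1$. Let
$B_k(z)=\phi(z^1)\chi(z^\perp)\cV_k(z)$ and
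\[
U_*=U_0+\sum_{k\ge2}R_k^2\,B_k\circ\sL_k^{-1}.
\]
The sum is locally finite because $R_k=o(|y_k|)$. On compact sets, the derivatives of
$U_0^{[k]}$ of order $i\ge1$ are $O(R_k^{i-2}|y_k|^{m-i})=o(1)$, and $U_0^{[k]}(0)=0$. By
Lemma~\ref{le:track}(d), only the terms of index $k+i$ with bounded $i$ contribute to $U_*^{[k]}$
on a given compact set. For these, $R_{k+i}/R_k\to1$ and
$\sL_{k+i}^{-1}\sL_kz\to z-i\Lambda e_1$. Hence
\begin{equation}\label{eq:limit}
U_*^{[k]}-\chi\cV_k\longrightarrow0\quad\text{locally uniformly, with all derivatives.}
\end{equation}

We now correct $U_*$ so that the sites $x_k=\sL_k(-\sigma_kY_ke_1)$ are hit exactly. The
\emph{nodes} of cell $k$ are the points
\[
\sigma_k(-Y_k\pm i+i^2K/2)e_1,\qquad0\le i\le\tau_k .
\]
The balls of radius $2\delta$ around distinct nodes are disjoint. On each of them, $\cV_k$ is a
polynomial of degree at most two, which we call the model polynomial. We shall prescribe
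$U^{[k]}$ within distance $\delta$ of each node.

At the nodes with $i<\tau_k$, we prescribe the model polynomial. Consider then a trajectory from
$x_k$ with rescaled momentum $\rho\in\mathrm B(\pm\sigma_ke_1,2\eta)$. Up to time $\tau_k$ it is
the image under $\sL_k$ of the model trajectory, which stays within $\delta/2$ of the nodes. In
particular,
\begin{equation}\label{eq:affine}
q_{\tau_k}=\sL_k\big(\diag(\tau_k,s_{\tau_k})\rho\big),\qquad q_{\tau_k-1}=a_k(q_{\tau_k}),
\end{equation}
where $a_k$ is affine, with symmetric linear part
$O_k\diag(1-1/\tau_k,\,s_{\tau_k-1}/s_{\tau_k})O_k^{-1}$.

It remains to treat the points $G_k^\pm=\sL_k(\pm\sigma_k\tau_ke_1)$. The \emph{successor} of
$k$ is its partner $l=k+3$ if $k$ is even, and its partner $l=k-1$ if $k$ is odd. The other
partner of $k$ has $k$ as its successor. If $l$ is the successor of $k$, and $\pm$ is the sign of
this pair, define
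\[
\Gamma_k^\pm(q)=G_l^\pm+O_k\diag\Big(\frac{\tau_l}{2\tau_k},\frac{s_{\tau_l}}{s_{\tau_k}}\Big)
O_k^{-1}(q-G_k^\pm),\qquad\Gamma_l^\pm=(\Gamma_k^\pm)^{-1}.
\]
For all large $k$ and both signs, this defines an affine map $\Gamma_k^\pm$ with symmetric
linear part. So we may prescribe, near $G_k^\pm$, the quadratic polynomial such that
\begin{equation}\label{eq:gate}
\nabla U(q)=2q-a_k(q)-\Gamma_k^\pm(q),
\end{equation}
and such that $U^{[k]}=\cV_k$ at the node. By \eqref{eq:rec}, this says that
$q_{\tau_k+1}=\Gamma_k^\pm(q_{\tau_k})$.

In the model, the map from the position at time $\tau_k$ to the next position is affine near
this node. It is given by $\psi_\pm$ in the cell coordinate, and by multiplication by
$s_{\tau_k+1}/s_{\tau_k}$ in the other coordinates. By Lemma~\ref{le:track}(b)--(c), its
difference from $\sL_k^{-1}\Gamma_k^\pm\sL_k$ tends to zero. Thus, at every node, the prescribed
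polynomial $N$ for $U^{[k]}$ differs from the model polynomial by coefficients which tend to
zero.

Let $\zeta$ be smooth, equal to $1$ on $\mathrm B(0,\delta)$, and supported in
$\mathrm B(0,2\delta)$. For each large $k$ and each node $z_*$ of cell $k$, add to $U_*$ the
function
\[
R_k^2\,\big\{\zeta(\cdot-z_*)\,(N-U_*^{[k]})\big\}\circ\sL_k^{-1}.
\]
These functions have disjoint supports, by Lemma~\ref{le:track}(c)--(d). We call the result
$U$. It has the prescribed form near the nodes, and $U(x_k)=U_0(y_k)$ for large $k$. The
rescaled corrections tend to zero with all their derivatives, so \eqref{eq:limit} also holds
for $U$.

The function $U-U_0$ is supported in the union of the balls $\mathrm B(y_k,CR_k)$. On the $k$th
ball its derivatives of order $i\ge0$ are $O(R_k^{2-i})$, and $\varrho_m\asymp R_k$. This proves
\eqref{eq:size} and the bounds on the higher derivatives. In particular, $\rme^{-U}$ is
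integrable, and \textbf{A}\ref{A1} and \textbf{A}\ref{A2}$(\beta)$ hold for $\beta\in(\mu-1,1)$.
Part (i) of the theorem follows from (F1).

\subsubsection{The walk on the sites}

Let $k$ be large, let $l$ be its successor, and let $\pm$ be the sign of this pair. Put
$\mathsf J=\mathrm B(\pm\sigma_ke_1,\eta)$. For $\rho\in\mathsf J$, define $\rho'$ by
\[
\sL_l\big(\diag(\tau_l,s_{\tau_l})\rho'\big)
=\Gamma_k^\pm\Big(\sL_k\big(\diag(\tau_k,s_{\tau_k})\rho\big)\Big).
\]
The map $\rho\mapsto\rho'$ is affine and sends $\pm\sigma_ke_1$ to $\pm\sigma_le_1$. Its linear
part tends to $\diag(1/2,1)$. So the image $\mathsf J'$ of $\mathsf J$ satisfies
\[
\mathrm B(\pm\sigma_le_1,\eta/3)\subset\mathsf J'\subset\mathrm B(\pm\sigma_le_1,2\eta).
\]
Let $p=R_kO_k\rho$ and $p'=R_lO_l\rho'$, and let $(q_i)$ be the trajectory from $(x_k,p)$. By
\eqref{eq:affine} and \eqref{eq:gate}, the trajectory from $(x_l,p')$ is at $q_{\tau_k+1}$ at
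time $\tau_l$, and at $q_{\tau_k}$ at time $\tau_l+1$. By \eqref{eq:rec},
\begin{equation}\label{eq:exact}
\Phi_1^T(x_k,p)=(x_l,-p'),\qquad\Phi_1^T(x_l,p')=(x_k,-p).
\end{equation}

The successor relation lists the cells in the order $\dots,2,5,4,7,6,\dots$. We relabel the
sites and scales in this order, giving cell $k$ the index $i=k+\sigma_k$. From $x_i$, let $f_i$
be the probability of an accepted $T$-step proposal with rescaled momentum in the set
$\mathsf J$ of the pair $(i,i+1)$. Let $b_i$ be the same probability for the set $\mathsf J'$ of
the pair $(i-1,i)$. By \eqref{eq:exact}, these proposals lead to $x_{i+1}$ and $x_{i-1}$. Let
$o_i$ be the probability of any other accepted proposal, and put
$\lambda_i=\exp\{-(\frac12+2\gamma)R_i^2\}$.

\begin{lemma}\label{le:rates}
For all large $i$,
\[
b_{i+1}\le\tfrac34f_i,\qquad f_i\ge\exp\{-(\tfrac12+\gamma)R_i^2\},\qquad o_i\le\lambda_i .
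\]
\end{lemma}

\begin{proof}
By \eqref{eq:exact}, the numbers $\rme^{-U(x_i)}f_i$ and $\rme^{-U(x_{i+1})}b_{i+1}$ are the
integrals of the same function
\[
\varpi_T(2\pi)^{-d/2}\min\{\rme^{-H(x_i,p)},\rme^{-H(x_{i+1},p')}\},
\]
with respect to $\rmd p$ and $\rmd p'$ respectively. The Jacobian of $p\mapsto p'$ tends to
$1/2$ in absolute value, and $U(x_{i+1})-U(x_i)\to0$ by Lemma~\ref{le:track}(b). So
$b_{i+1}/f_i\to1/2$.

Let $E_{i,t}$ be defined like $E_t$, with the rescaled potential $U^{[k]}$ in place of $\cV_k$.
The probability of an accepted $t$-step proposal with rescaled momentum in a set $\mathsf A$ is
\[
\varpi_t(2\pi)^{-d/2}R_i^d\int_{\mathsf A}\exp\{-R_i^2E_{i,t}(\rho)\}\,\rmd\rho .
\]
For $|\rho|\le2$, the model trajectories stay in a compact subset of $\{|z^\perp|\le2T\}$, near
which $\chi=1$. So \eqref{eq:limit} for $U$ gives $E_{i,t}-E_t\to0$ uniformly on
$\mathrm B(0,2)$. By \eqref{eq:E}, for large $i$ we have $E_{i,T}\le\frac12+\gamma$ on a ball of
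fixed radius inside $\mathsf J$. Since $R_i\to\infty$, the bound on $f_i$ follows.

By \eqref{eq:gap}, the proposals counted in $o_i$ satisfy $E_{i,t}\ge\frac12+3\gamma$ when
$|\rho|\le2$ and $i$ is large. When $|\rho|>2$, we use $E_{i,t}\ge|\rho|^2/2$. Hence
$o_i\le CR_i^d\exp\{-(\frac12+3\gamma)R_i^2\}\le\lambda_i$.
\end{proof}

By Lemma~\ref{le:track}(b), $\lambda_{i-1}/\lambda_i\to1$. Fix $i_0$ so large that
Lemma~\ref{le:rates} and the inequality $6\lambda_{i-1}\le7\lambda_i$ hold for all $i\ge i_0$.
For $i\ge i_0$, define
\[
\Delta_i=\frac{8\lambda_i+(3/4)^{i-i_0}}{f_i},\qquad v_i=\sum_{j\ge i}\Delta_j .
\]
The series converges. Indeed $\lambda_i/f_i\le\rme^{-\gamma R_i^2}\le(i-1)^{-2}$ by
Lemma~\ref{le:track}(a), and $1/f_i=\rme^{o(i)}$ by Lemma~\ref{le:track}(b). Thus $v_i$
decreases strictly to zero, and $v_{i_0}\ge1$.

Let $\mathsf S=\{x_i:i>i_0,\ v_i<1\}$. Put $\varphi(x_i)=v_i$ on $\mathsf S$, and $\varphi=1$
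outside $\mathsf S$. Clearly $\Pk\varphi\le\varphi$ outside $\mathsf S$. For $x_i\in\mathsf S$,
Lemma~\ref{le:rates} gives
\[
\Pk\varphi(x_i)-\varphi(x_i)\le-f_i\Delta_i+\tfrac34f_{i-1}\Delta_{i-1}+\lambda_i
=6\lambda_{i-1}-7\lambda_i\le0 .
\]
So $\varphi(Q_n)$ is a non-negative supermartingale. By optional stopping,
\[
\PP_{x_i}(Q_n\notin\mathsf S\text{ for some }n)\le v_i .
\]
Moreover $\varphi(Q_n)$ converges almost surely. If the chain stays in $\mathsf S$, it is
therefore either eventually constant or tends to infinity. The first case has probability zero,
because every $f_i$ is positive. Since $v_i\to0$, part (ii) follows. As $\pi(\mathsf S)=0$,
(F2) shows that $\Pk$ is not Harris recurrent. \qed

\end{document}
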